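\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The best efficiency that a regular measure of non-Gaussianity can guarantee in prewhitened ICA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The symmetric and squared symmetric FastICA estimators whiten the data and then maximize a sum of marginal measures of non-Gaussianity. In this paper we ask which measure to use when the source distributions are unknown. Efficiency is taken relative to the variance bound for estimators that whiten the data. We introduce saturated negentropies, obtained by integrating a function of the Fisher information along the Ornstein--Uhlenbeck process. For one explicit choice, the global maximizer of the smoothed sample objective is asymptotically normal and has efficiency at least $5/6$ for all sources with finite fourth moments, at most one of which is Gaussian. The sources need not have densities. We then consider all regular measures, that is, fixed functionals with an influence function, with variances computed from the usual linear expansion. The worst-case efficiency is $0$ for the FastICA measures and $1/2$ for negentropy. We prove that the best possible worst-case efficiency is attained by a saturated negentropy, that it equals the value of an explicit variational problem for one function of one variable, and that it lies between $5/6$ and $8/9$.
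\end{abstract}

\section{Introduction}

Consider a $p$-variate random vector $\bo x$, $p\ge2$, from the independent component (IC) model
\begin{equation}\label{model}
\bo x=\bo\mu+\bo\Omega\bo z ,
\end{equation}
in which the $p\times p$ matrix $\bo\Omega$ is nonsingular and the sources $z_1,\dots,z_p$ are independent. We make the usual assumptions that
\begin{itemize}
\item[(A1)] no two sources are Gaussian, and
\item[(A2)] each source is standardized, that is, has mean zero and variance one.
\end{itemize}
The task in independent component analysis (ICA) is to estimate $\bo\Gamma=\bo\Omega^{-1}$, up to the order and signs of its rows, from a random sample $\bo x_1,\dots,\bo x_n$.

Many methods solve this task by the same principle. With $\bo S$ the covariance matrix of $\bo x$, one forms $\bo x_{st}=\bo S^{-1/2}(\bo x-\E\bo x)$, chooses a measure of non-Gaussianity $D$, and maximizes
\begin{equation}\label{objective}
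\sum_{j=1}^p D(\bo u_j^T\bo x_{st})
\end{equation}
over orthogonal matrices $\bo U=(\bo u_1,\dots,\bo u_p)^T$. Symmetric FastICA \cite{Hyv99} takes $D(y)=|\E G(y)|$. Miettinen, Nordhausen, Oja, Taskinen and Virta \cite{MNOTV} studied $D(y)=(\E G(y))^2$. They showed that this change reweights the sources in the asymptotic variance. In their comparisons over exponential power and gamma sources the square did best overall, but no version won everywhere.

This leaves the question of what can be achieved if $D$ may be any measure and the sources may have any distributions. The traditional candidate is negentropy, which is regarded as the statistically ideal measure and which FastICA was designed to approximate \cite{Comon,Hyv99,HO00}. We answer the question for the worst-case efficiency, taken relative to the variance bound for estimators that whiten the data.
\begin{enumerate}
\item We construct one explicit measure whose smoothed sample version gives efficiency at least $5/6$ for \emph{all} sources that satisfy (A1), (A2) and have finite fourth moments (Theorems \ref{th:contrast}--\ref{th:56}). Its asymptotic relative efficiency with respect to any of the three FastICA estimators in \cite{MNOTV} is thus at least $5/6$, even when their nonlinearities are chosen with full knowledge of the sources.
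\item The worst-case efficiency is $0$ for the FastICA measures and for the squared Wasserstein distance to the Gaussian, and $1/2$ for negentropy (Theorem \ref{th:old}).
\item Among all measures with an influence function, the best worst-case efficiency is attained in the new family. It equals the value of a one-dimensional variational problem and is at most $8/9$ (Theorem \ref{th:minimax}).
\end{enumerate}
In 2) and 3) the measure is a fixed functional, and its variance is the one given by the standard linear expansion, see Section \ref{sec:regular}.

The first result is in the spirit of the Hodges--Lehmann bound \cite{HL}, with the best competitor at each distribution in place of a fixed one. The loss caused by whitening was identified by Cardoso \cite{Cardoso}. Source-dependent nonlinearities and weights are studied in \cite{EFICA,Wei}. Multi-stage procedures that estimate the scores and drop the whiteness constraint can reach the unconstrained information bound for sufficiently regular densities \cite{EFICA,CB06}. They do not maximize \eqref{objective}, and our upper bound does not apply to them. Measures that identify all non-Gaussian sources include negentropy and Fisher information, when finite \cite{Huber}, and the Wasserstein distance \cite{LAH,JBB}. For consistent estimation under weak assumptions see also \cite{CB05}. We know of no earlier determination of the best efficiency guarantee for \eqref{objective}.

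Section \ref{sec:fun} defines the new functionals, Section \ref{sec:asymp} gives the limiting distribution of the estimators, and Section \ref{sec:eff} contains the efficiency results. The theorems are proved in the Appendix.

\section{Saturated negentropy functionals}\label{sec:fun}

\subsection{Negentropy and Fisher information}

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. For a random variable $y$ with $\E y^2<\infty$, density $f$ and Fisher information $I(y)$, write
\[
H(y)=\int f\log\frac f\phi,\qquad \rho(x)=\frac{f'(x)}{f(x)}+x,\qquad
J(y)=\E\rho(y)^2=I(y)-2+\E y^2 .
\]
We put $I(y)=J(y)=\infty$ if $y$ has no absolutely continuous density. For standardized $y$, $H(y)$ is the negentropy, and $J(y)=I(y)-1$ vanishes only if $y$ is Gaussian.

Let $(y_t)_{t\ge0}$ be the Ornstein--Uhlenbeck process started at $y$. For each fixed $t$ we may write
\[
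y_t=e^{-t}y+\sigma_t\xi,\qquad \sigma_t^2=1-e^{-2t},
\]
where $\xi$ is standard Gaussian and independent of $y$. Write $\rho_t$ for the function $\rho$ of $y_t$, and $J_t=J_t(y)=J(y_t)$. We use the following classical facts \cite{Stam,Blachman,Barron}. The function $t\mapsto J_t$ is finite and continuous on $(0,\infty)$ and tends to $J(y)$ as $t\downarrow0$. For $0<s<t$, and also for $s=0$ if $I(y)<\infty$,
\begin{align}
\E[\rho_s(y_s)\mid y_t]&=e^{t-s}\rho_t(y_t),\label{proj}\\
H(y_s)-H(y_t)&=\int_s^tJ_u\,du.\label{debruijn}
\end{align}
By \eqref{proj}, $J_t\le e^{-2(t-s)}J_s$. The limiting form of \eqref{debruijn} is $H(y)=\int_0^\infty J_t\,dt$.

\subsection{The new measures}

Let $\Psi$ be the set of locally absolutely continuous functions $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi'\in L^2(0,\infty)$.

\begin{definition}
The saturated negentropy with profile $\psi\in\Psi$, and its smoothed version, are
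\[
D_\psi(y)=\int_0^\infty\psi(J_t(y))\,dt,\qquad
D_{\psi,\eps}(y)=\int_\eps^\infty\psi(J_t(y))\,dt=D_\psi(y_\eps).
\]
\end{definition}

Since $|\psi(J)|\le\|\psi'\|_2\sqrt J$, the first integral converges if $J(y)<\infty$, and the second converges for every $\eps>0$. Negentropy would correspond to $\psi(J)=J$, which is not in $\Psi$. Write
\[
a=a(J)=\frac J{J+2},\qquad a(\infty)=1 .
\]
For estimation we use profiles such that
\begin{itemize}
\item[(B)] $\psi(J)=b(a(J))$, where $b\in C^3[0,1]$ is convex, $b(0)=0$ and $b'(0)>0$.
\end{itemize}
These profiles belong to $\Psi$ and are bounded, so $D_\psi(y)$ is finite for every standardized $y$, including discrete ones. Our two examples are
\begin{equation}\label{examples}
\psi_1=a\qquad\text{and}\qquad\psi_2=\frac{5a+2a^5}{7}.
\end{equation}

\subsection{Identification of the sources}

\begin{theorem}\label{th:contrast}
Assume (A1), (A2) and (B), and let $\eps\ge0$. For every unit vector $\bo u$,
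\[
D_{\psi,\eps}(\bo u^T\bo z)\le\sum_{k=1}^pu_k^2D_{\psi,\eps}(z_k),
\]
and the inequality is strict if $\bo u$ has more than one nonzero element. The orthogonal matrices that maximize $\sum_jD_{\psi,\eps}(\bo u_j^T\bo z)$ are exactly the signed permutation matrices.
\end{theorem}

Thus, with $D_\psi$ in place of $|\E G|$, the three consistency conditions of \cite[Section II-E]{MNOTV} hold for all sources in the model. For \emph{tanh} and \emph{gaus} they can fail.

\section{Asymptotic properties of the estimators}\label{sec:asymp}

Let $\bar{\bo x}$ and $\hat{\bo S}$ be the sample mean and the sample covariance matrix with divisor $n$.

\begin{definition}
The saturated negentropy estimate is $\hat{\bo\Gamma}=\hat{\bo U}\hat{\bo S}^{-1/2}$. Here $\hat{\bo U}$ is a measurably chosen global maximizer of \eqref{objective}, with $D=D_{\psi,\eps_n}$ and with $\bo x_{st}$ drawn from the empirical distribution of $\hat{\bo S}^{-1/2}(\bo x_i-\bar{\bo x})$. The sequence $\eps_n>0$ satisfies $\eps_n\to0$ and $\log(1/\eps_n)=o(\log n)$.
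\end{definition}

For instance, $\eps_n=1/\log n$ serves for all sources. For an empirical distribution, $y_t$ is a mixture of $n$ Gaussians, so each term of the objective is an explicit double integral. The set of estimates is affine equivariant, and we may therefore take $\bo\mu=\bo0$ and $\bo\Omega=\bo I_p$. Our only further assumption is that
\begin{itemize}
\item[(A3)] $\E z_j^4<\infty$ for $j=1,\dots,p$.
\end{itemize}

The estimators compared in this paper have, for $j\ne l$, an expansion
\begin{equation}\label{expansion}
\sqrt n\,\hat\gamma_{jl}=\frac1{\sqrt n}\sum_{i=1}^n
\frac{g_j(z_{ij})z_{il}-g_l(z_{il})z_{ij}-\beta_lz_{ij}z_{il}}{\beta_j+\beta_l}+o_P(1),
\end{equation}
where the nonlinearities $g_j$ are square integrable and, with $\rho^{(j)}$ the function $\rho$ of $z_j$,
\begin{equation}\label{normal}
\E g_j(z_j)=\E[g_j(z_j)z_j]=0,\qquad
\beta_j=\E[g_j(z_j)\rho^{(j)}(z_j)]\ \text{ if }I(z_j)<\infty .
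\end{equation}
For FastICA this is a rearrangement of \cite[Theorem 1]{MNOTV}. There $g_j$ is $c_j$ times the residual of $G'(z_j)$ after regression on $1$ and $z_j$, and $\beta_j=c_j\E[G'(z_j)z_j-G''(z_j)]$, so that \eqref{normal} follows by integration by parts. The weight $c_j$ is the sign of $\E G(z_j)$ in the symmetric case and $\E G(z_j)$ in the squared symmetric case. For deflation, it is $1$ for the member of the pair that is extracted first and $0$ for the other.

\begin{theorem}\label{th:asymp}
Assume (A1)--(A3) and (B). After a suitable reordering and sign change of its rows, the saturated negentropy estimate satisfies
\[
\sqrt n\,(\hat\gamma_{jj}-1)=-\tfrac12\sqrt n\,(\hat{\bo S}_{jj}-1)+o_P(1)
\]
and \eqref{expansion}--\eqref{normal}. The function $g_j$ depends only on $\psi$ and the distribution of $z_j$, and
\begin{equation}\label{key}
\beta_j=\psi(J(z_j)),\qquad \E g_j(z_j)^2\le\int_0^{J(z_j)}\psi'(u)^2\,du .
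\end{equation}
The value $J(z_j)=\infty$ is allowed, with $\psi(\infty)=b(1)$.
\end{theorem}

The three terms in the numerator of \eqref{expansion} are uncorrelated. This gives the next corollary, whose variance formula is that of \cite[Theorem 2]{MNOTV} in the present notation.

\begin{corollary}
Under the assumptions of Theorem \ref{th:asymp}, $\sqrt n\,\mathrm{vec}(\hat{\bo\Gamma}-\bo I_p)$ is asymptotically normal with mean zero. For any estimator that satisfies \eqref{expansion}--\eqref{normal}, the asymptotic variances obey
\begin{equation}\label{risk}
R_{jl}:=ASV(\hat\gamma_{jl})+ASV(\hat\gamma_{lj})=\frac{V_j+V_l}{(\beta_j+\beta_l)^2},
\qquad V_j=\beta_j^2+2\E g_j(z_j)^2 .
\end{equation}
\end{corollary}

\section{Efficiency comparisons}\label{sec:eff}

\subsection{Performance index}

Following \cite{MNOTV}, we compare estimators through $R_{jl}$. The sum $\sum_{j<l}R_{jl}$ is the mean of the limiting distribution of the scaled squared minimum distance index, so a bound that holds for all pairs also holds for that index. Write $a_j=a(J(z_j))$.

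\begin{lemma}\label{lem:bound}
Under \eqref{normal} we have $\beta_j^2\le a_jV_j$ and
\[
R_{jl}\ge R_{jl}^*:=\frac1{a_j+a_l}.
\]
For finite Fisher informations, equality holds with $g_j=\rho^{(j)}/(J(z_j)+2)$.
\end{lemma}

\begin{proof}
The first inequality is trivial if $J(z_j)=\infty$, and otherwise it is equivalent to $\beta_j^2\le J(z_j)\E g_j(z_j)^2$. The Cauchy--Schwarz inequality then gives $(\beta_j+\beta_l)^2\le(a_j+a_l)(V_j+V_l)$. For the stated $g_j$ we have $\beta_j=V_j=a_j$.
\end{proof}

We call $R_{jl}^*/R_{jl}$ the \emph{efficiency}. In regular models, $R_{jl}^*$ is also the information bound under the constraint $\hat{\bo\Gamma}\hat{\bo S}\hat{\bo\Gamma}^T=\bo I_p$, compare \cite{Cardoso}. Indeed, the constraint forces $ASV(\hat\gamma_{jl}+\hat\gamma_{lj})=1$. The information matrix of $(\gamma_{jl},\gamma_{lj})$ has diagonal elements $I_j=I(z_j)$ and $I_l=I(z_l)$ and off-diagonal element $1$ \cite{TKO}. Hence the bound for $ASV(\hat\gamma_{jl}-\hat\gamma_{lj})$ is $(I_j+I_l+2)/(I_jI_l-1)$, and the average of this number and $1$ is $R_{jl}^*$.

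\subsection{Efficiency of the new estimators}

For a profile $\psi\in\Psi$ that is positive on $(0,\infty)$, put
\begin{equation}\label{epsi}
V_\psi(J)=\psi(J)^2+2\int_0^J\psi'(u)^2du,\qquad
e[\psi]=\inf_{J,J'>0}\frac{(\psi(J)+\psi(J'))^2}{(a(J)+a(J'))(V_\psi(J)+V_\psi(J'))}.
\end{equation}

\begin{theorem}\label{th:56}
Under (A1)--(A3) and (B), the saturated negentropy estimate has efficiency at least $e[\psi]$ for every pair of sources. For the profiles in \eqref{examples}, $e[\psi_1]=3/4$ and $e[\psi_2]\ge5/6$. In particular, the estimate based on $\psi_2$ satisfies
\[
R_{jl}\le\frac65\,R_{jl}^*\qquad\text{for all }j\ne l .
\]
\end{theorem}

Table \ref{tab} lists the bounds given by \eqref{key} and \eqref{risk} for some of the distributions used in \cite{MNOTV}. No FastICA nonlinearity can go below the first row.

\begin{table}[htb]
\caption{Values of $R_{jl}$ for Laplace (L), Gaussian (N), uniform (U) and exponential (E) sources.}
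\label{tab}
\centering
\begin{tabular}{lccccc}
\hline
& L, L & L, N & L, U & U, U & E, E\\
\hline
Lower bound $R_{jl}^*$ & 1.50 & 3.00 & 0.75 & 0.50 & 0.50\\
Saturated negentropy with $\psi_2$, at most & 1.56 & 3.11 & 0.90 & 0.60 & 0.60\\
Squared symmetric FastICA with \emph{pow3} & 6.50 & 13.00 & 9.70 & 0.93 & 5.50\\
\hline
\end{tabular}
\end{table}

\subsection{Regular measures and their guaranteed efficiency}\label{sec:regular}

Let $\mathcal P$ be the convex set of standardized densities $f=\phi\,(1+h)$ for which $h$ is infinitely differentiable, has compact support and satisfies $|h|<1/2$. We use this small class because an upper bound for the worst-case efficiency on $\mathcal P$ holds on every larger class.

\begin{definition}\label{def:regular}
A functional $D:\mathcal P\to\mathbb R$ is regular if there are functions $g_f\in L^2(\phi)$, depending measurably on $f$ in each finite-dimensional subset of $\mathcal P$, such that $\int g_ff=\int xg_ff=0$ and
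\begin{equation}\label{regular}
D(f_1)-D(f_0)=\int_0^1\!\!\int g_{f_\theta}(x)\,(F_0(x)-F_1(x))\,dx\,d\theta
\end{equation}
for all $f_0,f_1\in\mathcal P$. Here $f_\theta=(1-\theta)f_0+\theta f_1$, and $F_\theta$ is its distribution function.
\end{definition}

After an integration by parts, \eqref{regular} says that a primitive of $g_f$ is an influence function of $D$ at $f$. The two normalizations are no restriction, since an affine function added to $g_f$ does not change \eqref{regular}. No continuity of $f\mapsto g_f$ is assumed.

For the symmetric and squared symmetric FastICA measures, $g_f$ is the nonlinearity that appears in \eqref{expansion}. The Appendix shows the same for saturated negentropy. For a general regular $D$ and sources with densities $f_1,f_2$, we \emph{define} $R_{12}$ by \eqref{normal} and \eqref{risk} with $g_j=g_{f_j}$. This is the asymptotic variance of any estimator based on $D$ that has the corresponding expansion \eqref{expansion}. As $-(\beta_1+\beta_2)$ is the curvature of the objective in that expansion, we put $R_{12}=\infty$ unless $\beta_1+\beta_2>0$. The \emph{guaranteed efficiency} of $D$ is
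\[
e(D)=\inf\{R_{12}^*/R_{12}:\ f_1,f_2\in\mathcal P\setminus\{\phi\}\}.
\]

\begin{theorem}\label{th:old}
(i) Let $D$ be regular. Suppose that $g_{f_k}\to g_f$ in $L^2(\phi)$ whenever $g_f\ne0$, $f_k\to f$ uniformly, and $f_k=f$ outside a fixed bounded interval. Then $e(D)=0$. This covers $|\E G|$ and $(\E G)^2$ for every continuously differentiable $G$ with $G,G'\in L^2(\phi)$, and the squared $2$-Wasserstein distance to the Gaussian.

(ii) Negentropy has $e(H)=1/2$.
\end{theorem}

Negentropy uses the best nonlinearity for each source, but gives it the weight $\beta=J$ in place of $a(J)$. When both sources are very informative and one is much more so than the other, it behaves like deflation and loses a factor of two.

\subsection{The best possible guarantee}

\begin{theorem}\label{th:minimax}
(i) For every $\psi\in\Psi$ that is positive on $(0,\infty)$, the measure $D_\psi$ is regular and $e(D_\psi)\ge e[\psi]$.

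(ii) For every regular measure $D$ there is such a $\psi$ with $e[\psi]\ge e(D)$.

(iii) Both maxima in
\[
e^*:=\max_{D\ \mathrm{regular}}e(D)=\max_\psi\,e[\psi]
\]
are attained, and $5/6\le e^*\le8/9$.
\end{theorem}

The reason for (ii) is as follows. A rapid oscillation of a density can raise its Fisher information while hardly changing the value of a measure with $e(D)>1/2$. Such a measure must therefore fix the weight of each feature of the density without regard to the information at finer scales. The profile records these weights in order of scale. The optimal nonlinearity in Lemma \ref{lem:bound} would instead divide all features by the same number $J+2$, which depends on every scale.

\section{Conclusions}

We have determined, as the value of the variational problem for $e[\psi]$, how much efficiency can be guaranteed by whitening and then maximizing a sum of regular measures of non-Gaussianity. Negentropy is not optimal in this sense, and every regular measure has a worst-case loss of at least one ninth. The explicit measure $D_{\psi_2}$ identifies all sources in the model and, under finite fourth moments, its estimator loses at most one sixth.

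We do not have a closed form for $e^*$. We have also not shown that an exactly optimal profile satisfies (B), so Theorems \ref{th:contrast} and \ref{th:asymp} are not claimed for such a profile. The asymptotic results concern fixed source distributions and a global maximizer. Finite-sample performance and efficient computation remain to be studied.

\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{th:contrast}}

Stam's inequality \cite{Stam,Blachman} states that independent variables $w_k$ with smooth positive densities and finite Fisher informations satisfy
\[
\frac1{I(\sum_ku_kw_k)}\ge\sum_k\frac{u_k^2}{I(w_k)}.
\]
If at least two coefficients are nonzero, equality requires every $w_k$ with $u_k\neq0$ to be Gaussian. Take $w_k=(z_k)_t$ with $t>0$ and independent noise terms. Then $\sum_ku_kw_k$ is distributed as $(\bo u^T\bo z)_t$, and $w_k$ is Gaussian only if $z_k$ is.

With $v=1/I$ we have $a=(1-v)/(1+v)$. By (B), $\psi$ is therefore a convex and strictly decreasing function of $v$. Stam's and Jensen's inequalities give
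\begin{equation}\label{pointwise}
\psi(J_t(\bo u^T\bo z))\le\sum_ku_k^2\,\psi(J_t(z_k)),\qquad t>0 .
\end{equation}
By (A1) this is strict if $\bo u$ has two nonzero elements. Integrating over $t$ gives the first claim, and summing over the rows of $\bo U$ gives the second. \qed

\medskip\noindent{\bf Derivatives of the smoothed measure}

In the next two lemmas, $\psi\in\Psi$ has three bounded continuous derivatives, as it does under (B). We write $D_\eps=D_{\psi,\eps}$, $0<\eps\le1$, and regard $D_\eps$ as a function of the random variable $y\in L^q$, where $q=7/2$. The variable $y$ need not be standardized. This is the transport type of differentiation used, for example, in \cite{OV}.

\begin{lemma}\label{lem:smooth}
The functional $D_\eps$ is twice Fr\'echet differentiable on $L^q$. On each ball of $L^q$ there is a constant $K$, not depending on $\eps$, such that with $L=K\eps^{-4}$,
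\begin{gather*}
|D_\eps'(y)[w]|\le L\|w\|_2,\qquad |D_\eps''(y)[w_1,w_2]|\le L\|w_1\|_q\|w_2\|_2,\\
|(D_\eps''(y)-D_\eps''(\tilde y))[w_1,w_2]|\le L\|y-\tilde y\|_q\|w_1\|_q\|w_2\|_q .
\end{gather*}
If $w$ has mean zero and is independent of $(y,w_1)$, then
\begin{equation}\label{indep}
D_\eps'(y)[w]=0,\qquad D_\eps''(y)[w_1,w]=0,\qquad D_\eps''(y)[w,w]=\delta_\eps(y)\,\E w^2,
\end{equation}
where $\delta_\eps(y)$ depends only on the distribution of $y$.
\end{lemma}

\begin{proof}
Let $f$ be the density of $Y=(y+\sum_{i=1}^k\theta_iw_i)_t$, where $k\le3$. For $B\subset\{1,\dots,k\}$, let $\partial_B$ be the mixed derivative in $\theta_i$, $i\in B$, and let $w_B=\prod_{i\in B}w_i$. Differentiating the Gaussian kernel gives, for $r=0,1$,
\begin{equation}\label{ratios}
\frac{\partial_B\partial_x^rf(x)}{f(x)}=\Big(\frac{-1}{\sigma_t}\Big)^r\Big(\frac{e^{-t}}{\sigma_t}\Big)^{|B|}
\E\big[w_B\,\mathrm{He}_{|B|+r}(\xi)\mid Y=x\big],
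\end{equation}
where $\mathrm{He}_m$ is the Hermite polynomial of degree $m$.

The derivative $\partial_{\{1,\dots,k\}}\{(\partial_xf)^2/f\}$ is $f$ times a fixed linear combination of products of the ratios \eqref{ratios}. In each product the nonempty sets $B$ partition $\{1,\dots,k\}$, and exactly two factors have $r=1$. Conditional expectations contract $L^s$ norms, and $\xi$ is independent of the $w_i$ and has all moments. H\"older's inequality therefore gives, uniformly in $y$ and the $\theta_i$,
\[
\int\Big|\partial_{\{1,\dots,k\}}\frac{(\partial_xf)^2}{f}\Big|\,dx\le Ke^{-kt}\sigma_t^{-k-2}\prod_{i=1}^k\|w_i\|_{q_i}
\qquad\text{if }\sum_i\frac1{q_i}<1 .
\]
We use the exponents $(2)$, $(q,2)$ and $(q,q,q)$. Apply Taylor's formula with integral remainder for each $x$ and integrate over $x$. This shows that $y\mapsto I(y_t)$ is twice differentiable on $L^q$, with a Lipschitz second derivative and with the displayed bounds.

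Now $J_t(y)=I(y_t)-2+\sigma_t^2+e^{-2t}\E y^2$. By the chain rule, $\psi(J_t(y))$ satisfies the three inequalities of the lemma with $Ke^{-t}\sigma_t^{-9}$ in place of $L$. Integration over $t\ge\eps$ proves them for $D_\eps$.

For $w$ as in \eqref{indep} and at $\theta_i=0$, a ratio \eqref{ratios} vanishes if it contains $w$ exactly once, and it is proportional to $\E w^2$ if it contains $w$ twice. The same holds for the derivatives of $\E y^2$. This proves \eqref{indep}.
\end{proof}

\begin{lemma}\label{lem:grad}
There is a function $\kappa_\eps$, depending only on the distribution of $y$, such that $D_\eps'(y)[w]=\E[\kappa_\eps(y)w]$. For $\eps<\eps'$,
\[
\E\kappa_\eps(y)^2\le\int_0^{J_\eps}\psi'(u)^2du,\qquad
\E(\kappa_\eps(y)-\kappa_{\eps'}(y))^2\le\int_{J_{\eps'}}^{J_\eps}\psi'(u)^2du .
\]
If $\E y=0$, then $\E\kappa_\eps(y)=0$. If $I(y)<\infty$, then $\E[\kappa_\eps(y)\rho(y)]=\psi(J_\eps)$.
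\end{lemma}

\begin{proof}
Put $r_t=e^{-t}\E[\rho_t(y_t)\mid y]$. At $\theta=0$, the density $f$ of $(y+\theta w)_t$ satisfies $\partial_\theta f=-e^{-t}\partial_x(f\,\E[w\mid y_t=x])$. An integration by parts, justified by $|\log f(x)|\le K(1+x^2)$ and $y,w\in L^q$, shows that the derivative of $H(y_t)$ in the direction $w$ is $\E[r_tw]$. Differentiating \eqref{debruijn} and using $\|r_t\|_2\to0$ as $t\to\infty$, we get
\[
\int_s^\infty J_t'(y)[w]\,dt=\E[r_sw].
\]
Let $\pi_\eps$ be the finite signed measure on $[\eps,\infty)$ with $\pi_\eps([\eps,t])=\psi'(J_t)$. It exists because $J_t$ is monotone and $\psi'$ is Lipschitz. By Fubini's theorem,
\[
D_\eps'(y)[w]=\int_\eps^\infty\psi'(J_t)J_t'(y)[w]\,dt=\E[\kappa_\eps(y)w],\qquad
\kappa_\eps(y)=\int r_t\,\pi_\eps(dt).
\]

Let $\pi$ be any finite signed measure on $[\eps,\infty)$. Jensen's inequality and \eqref{proj} give
\begin{align*}
\E\Big(\int r_t\,\pi(dt)\Big)^2&\le\E\Big(\int e^{-t}\rho_t(y_t)\,\pi(dt)\Big)^2
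=\iint e^{-2(s\wedge t)}J_{s\vee t}\,\pi(ds)\pi(dt)\\
&\le\iint J_{s\vee t}\,\pi(ds)\pi(dt)=\int_\eps^\infty\pi([\eps,t])^2\,(-dJ_t).
\end{align*}
The second inequality holds because the kernel
\[
(1-e^{-2(s\wedge t)})J_{s\vee t}=\iint_{0<u\le v}1_{[u,v]}(s)\,1_{[u,v]}(t)\;2e^{-2u}du\,(-dJ_v)
\]
is positive semidefinite. The choices $\pi=\pi_\eps$ and $\pi=\pi_\eps-\pi_{\eps'}$ give the two bounds.

Finally, $\E r_t=e^{-2t}\E y$. If $I(y)<\infty$, then $\E[r_t\rho(y)]=J_t$ by \eqref{proj}, and $\int J_t\,\pi_\eps(dt)=\int_\eps^\infty\psi'(J_t)(-dJ_t)=\psi(J_\eps)$.
\end{proof}

Since $\psi'\in L^2$, the lemma shows that $\kappa_\eps(y)$ has a limit $\kappa(y)$ in $L^2$ as $\eps\downarrow0$, even if $J(y)=\infty$. For standardized $y$ define
\begin{equation}\label{gdef}
g(x)=\kappa(x)-\E[\kappa(y)y]\,x .
\end{equation}
Then $g(y)$ is orthogonal to $1$ and $y$. Using also $\E[y\rho(y)]=0$, we obtain
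\begin{equation}\label{gprop}
\E g(y)^2\le\int_0^{J(y)}\psi'(u)^2du,\qquad \E[g(y)\rho(y)]=\psi(J(y))\ \text{ if }J(y)<\infty .
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{th:asymp}}

Let $\kappa_{j,\eps}$, $\kappa_j$ and $g_j$ be the above functions for $y=z_j$, and put $\beta_j=\psi(J(z_j))$. By \eqref{gprop}, only the expansions remain to be proved. Write
\[
\lambda_{j,\eps}=\E[\kappa_{j,\eps}(z_j)z_j],\qquad \delta_{j,\eps}=\delta_\eps(z_j),\qquad \beta_{j,\eps}=\psi(J_\eps(z_j)).
\]
As $\eps\downarrow0$, $\beta_{j,\eps}\to\beta_j$ and $\lambda_{j,\eps}\to\lambda_j:=\E[\kappa_j(z_j)z_j]$.

\emph{Step 1: the population Hessian.}
Let $w$ be standardized, in $L^q$, and independent of $z_j$. By Lemma \ref{lem:smooth},
\[
D_\eps\big(\sqrt{1-\theta^2}\,z_j+\theta w\big)=D_\eps(z_j)-\tfrac12(\lambda_{j,\eps}-\delta_{j,\eps})\theta^2+O(|\theta|^3).
\]
For Gaussian $w$ the left side equals $D_{\eps+s}(z_j)$ with $s=-\frac12\log(1-\theta^2)$. Hence $\lambda_{j,\eps}-\delta_{j,\eps}=\beta_{j,\eps}$. For $M_\eps(\bo U)=\sum_jD_\eps(\bo u_j^T\bo z)$, fixed $\eps$ and skew-symmetric $\bo A$, it follows that
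\begin{equation}\label{hessian}
M_\eps(e^{\bo A})=M_\eps(\bo I_p)-\frac12\sum_{j<l}(\beta_{j,\eps}+\beta_{l,\eps})A_{jl}^2+O(\|\bo A\|^3).
\end{equation}
By (A1), all the coefficients $\beta_{j,\eps}+\beta_{l,\eps}$ are positive.

Let $d(\bo U)$ be the distance from $\bo U$ to the signed permutation matrices. By \eqref{pointwise}, the gap $M_\eps(\bo I_p)-M_\eps(\bo U)$ can only increase as $\eps$ decreases. Theorem \ref{th:contrast}, compactness and \eqref{hessian}, all used at $\eps=1$, thus give a constant $c_0>0$ with
\begin{equation}\label{growth}
M_\eps(\bo I_p)-M_\eps(\bo U)\ge c_0\,d(\bo U)^2\qquad\text{for all orthogonal }\bo U\text{ and }0<\eps\le1 .
\end{equation}

\emph{Step 2: localization.}
From now on $\eps=\eps_n$, so that $L=n^{o(1)}$. By \cite[Theorem 1]{FG}, a finite moment of order greater than $q$ implies that the $q$-Wasserstein distance between a distribution on $\mathbb R^p$ and its empirical version is $O_P(n^{-c})$ for some $0<c\le1/2$. Given the data, we can therefore couple a vector $\tilde{\bo z}$ having the empirical distribution and a vector $\bo z$ having the true distribution so that $\|\tilde{\bo z}-\bo z\|_q=O_P(n^{-c})$. Norms and derivatives below refer to this coupling.

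Put $\bo\Delta=\hat{\bo S}-\bo I_p=O_P(n^{-1/2})$ and $\hat{\bo z}=\hat{\bo S}^{-1/2}(\tilde{\bo z}-\bar{\bo z})$. In $L^q$,
\begin{equation}\label{white}
\hat{\bo z}=\tilde{\bo z}-\bar{\bo z}-\tfrac12\bo\Delta\tilde{\bo z}+O_P(n^{-1}).
\end{equation}
The sample objective is $\hat M(\bo U)=\sum_jD_\eps(\bo u_j^T\hat{\bo z})$, and Lemma \ref{lem:smooth} gives $\sup|\hat M-M_\eps|=O_P(Ln^{-c})$. By \eqref{growth}, after a signed permutation of the rows, $\hat{\bo U}=e^{\hat{\bo A}}$ with probability tending to one, where $\|\hat{\bo A}\|^2=O_P(Ln^{-c})$.

On the segment from $\bo0$ to $\hat{\bo A}$, the Hessian of $\bo A\mapsto\hat M(e^{\bo A})$ differs from that in \eqref{hessian} by $O_P(L(\|\hat{\bo A}\|+n^{-c}))=o_P(1)$. The gradient vanishes at $\hat{\bo A}$, and so
\begin{equation}\label{stationary}
(\beta_j+\beta_l)\hat A_{jl}=D_\eps'(\hat z_j)[\hat z_l]-D_\eps'(\hat z_l)[\hat z_j]+o_P(\|\hat{\bo A}\|).
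\end{equation}

\emph{Step 3: the gradient.}
Put $\bo v=-\bar{\bo z}-\frac12\bo\Delta\bo z$. By \eqref{white} and Lemma \ref{lem:smooth}, for $j\ne l$,
\begin{align*}
D_\eps'(\hat z_j)[\hat z_l]
&=D_\eps'(\tilde z_j)[\tilde z_l]+D_\eps'(z_j)[v_l]+D_\eps''(z_j)[v_j,z_l]+O_P(Ln^{-1/2-c})\\
&=\frac1n\sum_{i=1}^n\tilde\kappa_j(z_{ij})z_{il}-\tfrac12(\lambda_{j,\eps}+\delta_{j,\eps})\Delta_{jl}+o_P(n^{-1/2}).
\end{align*}
The second line uses \eqref{indep}. In it, $\tilde\kappa_j$ is the function $\kappa_\eps$ of $\tilde z_j$, which depends only on $z_{1j},\dots,z_{nj}$.

The bound on $D_\eps''$ gives $\|\tilde\kappa_j(\tilde z_j)-\kappa_{j,\eps}(z_j)\|_2=O_P(Ln^{-c})$, and $\kappa_{j,\eps}(z_j)\to\kappa_j(z_j)$ in $L^2$. Also $\|\kappa_j(z_j)-\kappa_j(\tilde z_j)\|_2=o_P(1)$. To see the last claim, approximate $\kappa_j$ in mean square by a Lipschitz function and apply the law of large numbers to the squared approximation error. Together these give
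\[
\frac1n\sum_{i=1}^n(\tilde\kappa_j(z_{ij})-\kappa_j(z_{ij}))^2=o_P(1).
\]
This average is the conditional second moment of $n^{-1/2}\sum_i(\tilde\kappa_j-\kappa_j)(z_{ij})z_{il}$ given $z_{1j},\dots,z_{nj}$. We may thus replace $\tilde\kappa_j$ by $\kappa_j$.

Since $\frac12(\lambda_{j,\eps}+\delta_{j,\eps})\to\lambda_j-\beta_j/2$ and $\Delta_{jl}=n^{-1}\sum_iz_{ij}z_{il}+O_P(n^{-1})$, we arrive at
\[
D_\eps'(\hat z_j)[\hat z_l]=\frac1n\sum_{i=1}^ng_j(z_{ij})z_{il}+\frac{\beta_j}2\Delta_{jl}+o_P(n^{-1/2}).
\]
Substitution into \eqref{stationary} shows first that $\hat{\bo A}=O_P(n^{-1/2})$. Then $\hat{\bo\Gamma}=\bo I_p+\hat{\bo A}-\bo\Delta/2+O_P(n^{-1})$ gives both expansions. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:56}}

By \eqref{key}, $\beta_j=\psi(J(z_j))$ and $V_j\le V_\psi(J(z_j))$. The first claim now follows from \eqref{risk}, with the values $J=0$ and $J=\infty$ covered by continuity. In the variable $a\in[0,1]$,
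\[
V_\psi=b(a)^2+\int_0^ab'(s)^2(1-s)^2ds .
\]
For $b(a)=a$ this is $a+a^3/3\le4a/3$, with equality at $a=1$. Hence $e[\psi_1]=3/4$.

For $b(a)=(5a+2a^5)/7$ put $d=a-b=2a(1-a^4)/7\ge0$ and $W=a-2d+d^2/(1+a)$. At any two points $a_1,a_2\in(0,1]$ we have $a_1+a_2\le1+a_i$, and therefore
\[
\frac{(b_1+b_2)^2}{a_1+a_2}=a_1+a_2-2(d_1+d_2)+\frac{(d_1+d_2)^2}{a_1+a_2}\ge W_1+W_2 .
\]
It suffices to prove $V_\psi\le\frac65W$. Direct calculation gives
\begin{align*}
49V_\psi&=25a+\tfrac{25}3a^3+20a^5-\tfrac{40}3a^6+\tfrac{100}7a^7+\tfrac{100}9a^9-16a^{10}+\tfrac{100}{11}a^{11},\\
49W&=21a+28a^5+4a^2(1-a+a^2-a^3-a^4+a^5-a^6+a^7).
\end{align*}
Thus $49(\frac65W-V_\psi)=a/5+a^2\sum_{k=0}^9c_ka^k$, where
\[
(c_0,\dots,c_9)=\big(\tfrac{24}5,-\tfrac{197}{15},\tfrac{24}5,\tfrac{44}5,\tfrac{128}{15},-\tfrac{332}{35},-\tfrac{24}5,-\tfrac{284}{45},16,-\tfrac{100}{11}\big).
\]
The partial sums $s_k=c_0+\dots+c_k$ are, in order, at least
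\[
4.8,\ -8.4,\ -3.6,\ 5.2,\ 13.8,\ 4.3,\ -0.5,\ -6.8,\ 9.2,\ 0.1,
\]
and $\sum_kc_ka^k=(1-a)\sum_{k\le8}s_ka^k+s_9a^9$. The inequalities $a^3\ge a^2-a/4$ and $a^4\ge a/2-3/16$ give
\[
\sum_{k=0}^4s_ka^k\ge2.2-2.8a+1.6a^2>0 .
\]
Finally, $\sum_{k=5}^8s_ka^k\ge a^5(3.8-6.8a^2(1-a))\ge0$. \qed

\medskip\noindent{\bf Oscillating densities}

In the rest of the Appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\phi$ refer to $L^2(\phi)$. For $f=\phi(1+h)\in\mathcal P$ we have $\rho=h'/(1+h)$. For a regular $D$, the quantities in \eqref{risk} are then
\begin{equation}\label{Pformulas}
J(f)=\int\frac{h'^2}{1+h}\,\phi,\qquad \beta(f)=\langle g_f,h'\rangle,\qquad
V(f)=\beta(f)^2+2\int g_f^2(1+h)\phi .
\end{equation}
Given $\tau>0$, fix an infinitely differentiable $\chi$ with compact support and $\|\chi\|_\phi^2=2\tau$. Put
\[
v_\omega(x)=\chi(x)\sin\omega x,\qquad Q_\omega=\omega^{-4}(\phi v_\omega)'',\qquad h_\omega=Q_\omega'/\phi .
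\]
The function $\phi h_\omega$ is the third derivative of a compactly supported function. Adding it to a density thus preserves the mass, mean and variance, and adds $Q_\omega$ to the distribution function. As $\omega\to\infty$, uniformly in $x$,
\begin{equation}\label{ripple}
h_\omega=O(\omega^{-1}),\qquad h_\omega'=v_\omega+O(\omega^{-1}),\qquad -\omega^2Q_\omega/\phi=v_\omega+O(\omega^{-1}).
\end{equation}
Moreover, $\|v_\omega\|_\phi^2\to\tau$ and $v_\omega\to0$ weakly. In particular, $J$ takes arbitrarily small and arbitrarily large positive values on $\mathcal P$.

\medskip\noindent{\bf Proof of Theorem \ref{th:old}}

(i) Let $f\in\mathcal P\setminus\{\phi\}$. We may assume $\beta(f)>0$, for otherwise $e(D)=0$. Take $\tau=3$ and $f_\omega=f+\phi h_\omega$, which is in $\mathcal P$ for large $\omega$. By assumption $g_{f_\omega}\to g_f$ strongly, while $h_\omega'\to0$ weakly. By \eqref{Pformulas},
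\[
\beta(f_\omega)\to\beta(f),\qquad V(f_\omega)\to V(f),\qquad \liminf J(f_\omega)\ge2\tau/3=2 .
\]
The efficiency for two sources with density $f_\omega$ is $\beta(f_\omega)^2/\{a(J(f_\omega))V(f_\omega)\}$. Lemma \ref{lem:bound} now gives $e(D)\le2\beta(f)^2/V(f)\le2a(J(f))$, which can be made arbitrarily small.

Before their affine parts are removed, the nonlinearities of the three listed measures are $\mathrm{sign}(\E G)\,G'$, $2(\E G)\,G'$ and $2(x-\Phi^{-1}(F(x)))$. Each of them, and its affine part, has the required continuity.

(ii) For negentropy $g_f=\rho$, so that $\beta=J$ and $V=J(J+2)$. If the two sources have $J$-values $s,t>0$, then
\[
(s+t)^2\frac{R_{12}}{R_{12}^*}=s^2+t^2+st\Big(\frac{s+2}{t+2}+\frac{t+2}{s+2}\Big)\le2(s^2+t^2).
\]
The efficiency thus exceeds $1/2$. It tends to $1/2$ as $t\to\infty$ and $s/t\to\infty$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:minimax} (i)}

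First let $\psi$ have three bounded continuous derivatives. For $f_0,f_1\in\mathcal P$ and $u$ uniform on $(0,1)$, the path $y_\theta=F_\theta^{-1}(u)$ is continuously differentiable in $L^q$, with derivative $(F_0-F_1)(y_\theta)/f_\theta(y_\theta)$. By Lemma \ref{lem:grad}, $D_\eps$ satisfies \eqref{regular} with $\kappa_\eps$ in place of $g_f$. Let $\eps\downarrow0$ and use the uniform $L^2$ bound of that lemma. Dominated convergence shows that $D_\psi$ is regular, with the nonlinearity \eqref{gdef}. Measurability follows from the explicit formula for $\kappa_\eps$.

For general $\psi\in\Psi$, approximate $\psi'$ in $L^2(0,\infty)$ by smooth compactly supported functions. Both $D_\psi$ and $g_f$ are linear in $\psi$. We have $|D_\psi(f)|\le\|\psi'\|_2\sqrt{J(f)}$ and, by \eqref{gprop}, $\|g_f\|_\phi^2\le2\|\psi'\|_2^2$. Hence \eqref{regular} and \eqref{gprop} pass to the limit. So $\beta(f)=\psi(J(f))$ and $V(f)\le V_\psi(J(f))$, which gives $e(D_\psi)\ge e[\psi]$. \qed

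\medskip\noindent{\bf Proof of Theorem \ref{th:minimax} (ii)}

If $e(D)\le1/2$, take $\psi=\psi_1$. Otherwise $C=1/e(D)$ lies in $[1,2)$. Then $\beta(f)>0$ for all $f\ne\phi$, and any two non-Gaussian densities in $\mathcal P$ satisfy
\begin{equation}\label{cone}
\sqrt{a_1+a_2}\,\sqrt{V_1+V_2}\le\sqrt C\,(\beta_1+\beta_2).
\end{equation}

\emph{Step 1: the measure is Lipschitz.}
Fix $a_0\in(C-1,1)$. If $a_2\ge a_0$, then $\beta_1^2\le a_1V_1$, $a_1\le1$ and \eqref{cone} give
\[
(1+a_0)\beta_1^2\le(a_1+a_2)V_1\le C(\beta_1+\beta_2)^2 .
\]
As $1+a_0>C$, there is a constant $K$, depending only on $C$ and $a_0$, such that
\begin{equation}\label{apriori}
\beta_1\le K\beta_2\quad\text{and}\quad V_1\le K\beta_2^2\qquad\text{whenever }a_2\ge a_0 .
\end{equation}
Fixing the first density shows that $\beta(f)\ge\beta_0$ whenever $a(J(f))\ge a_0$, for some $\beta_0>0$. Fixing the second shows that $\bar V=\sup_{f\ne\phi}V(f)$ is finite. By \eqref{Pformulas}, $\|g_f\|_\phi^2\le\bar V$ for $f\ne\phi$. A nondegenerate segment contains $\phi$ at most once, so \eqref{regular} yields
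\begin{equation}\label{lip}
|D(f_1)-D(f_0)|\le\bar V^{1/2}\,\|(F_1-F_0)/\phi\|_\phi .
\end{equation}

\emph{Step 2: information at separated scales.}
Fix $\tau>0$ and a positive integer $m$, and let $\omega_i=\omega^i$. For $\bo\theta\in[0,2]^m\setminus\{\bo0\}$ and large $\omega$, put
\[
f_{\bo\theta}=\phi\Big(1+\sum_{i=1}^m\theta_ih_{\omega_i}\Big)\in\mathcal P,\qquad
c_i(\bo\theta)=\langle g_{f_{\bo\theta}},v_{\omega_i}\rangle .
\]
As $\omega\to\infty$, the Gram matrix of the $v_{\omega_i}$ tends to $\tau\bo I_m$. From \eqref{Pformulas}, \eqref{ripple}, Bessel's inequality and Step 1 we get, uniformly in $\bo\theta$,
\begin{equation}\label{three}
\begin{gathered}
J(f_{\bo\theta})=\tau\sum_i\theta_i^2+o(1),\qquad
\beta(f_{\bo\theta})=\sum_i\theta_ic_i(\bo\theta)+o(1),\\
V(f_{\bo\theta})\ge\beta(f_{\bo\theta})^2+\frac2\tau\sum_ic_i(\bo\theta)^2-o(1).
\end{gathered}
\end{equation}

Now let $\bo\theta$ be uniform on $[1,1+\omega^{-1}]^m$, and write $\bo\theta^{(k)}=(\theta_1,\dots,\theta_k,0,\dots,0)$. Let $i\le k$. By \eqref{regular} and \eqref{ripple}, the average of $c_i(\bo\theta^{(k)})$ over $\theta_i$ alone is
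\[
\omega\,\omega_i^2\,\Big[D(f_{\bo\theta^{(k)}})\Big]_{\theta_i=1}^{\theta_i=1+1/\omega}+o(1).
\]
By \eqref{lip} and \eqref{ripple}, replacing $\bo\theta^{(k)}$ by $\bo\theta^{(i)}$ changes each value of $D$ by $O(\omega_{i+1}^{-2})$. It therefore changes the first term of the display by $O(\omega^{-1})$. Hence
\[
\E c_i(\bo\theta^{(k)})=\E c_i(\bo\theta^{(i)})+o(1),\qquad i\le k\le m .
\]
These averages are bounded. Along a subsequence of values of $\omega$ they converge to numbers $\tau w_i$ that do not depend on $k$.

Let $\psi_{\tau,m}\in\Psi$ have slope $w_i$ on $((i-1)\tau,i\tau)$ and slope zero beyond $m\tau$. By \eqref{three},
\[
J(f_{\bo\theta^{(k)}})\to k\tau,\qquad
\E\beta(f_{\bo\theta^{(k)}})\to\psi_{\tau,m}(k\tau),\qquad
\frac1\tau\sum_{i\le k}(\E c_i(\bo\theta^{(k)}))^2\to\int_0^{k\tau}\psi_{\tau,m}'(u)^2du .
\]
Apply \eqref{cone} to $f_{\bo\theta^{(k)}}$ and $f_{\bo\theta^{(l)}}$. By \eqref{three}, $\sqrt{V_1+V_2}$ is, up to $o(1)$, at least the Euclidean norm of the vector with elements
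\[
\beta_1,\quad\beta_2,\quad\sqrt{2/\tau}\,c_i(\bo\theta^{(k)})\ \ (i\le k),\quad\sqrt{2/\tau}\,c_i(\bo\theta^{(l)})\ \ (i\le l).
\]
Take expectations, use the convexity of the norm, and let $\omega\to\infty$. We find that $\psi=\psi_{\tau,m}$ satisfies
\begin{equation}\label{conepsi}
\sqrt{a(J)+a(J')}\,\sqrt{V_\psi(J)+V_\psi(J')}\le\sqrt C\,(\psi(J)+\psi(J'))
\end{equation}
for all $J,J'\in\{\tau,2\tau,\dots,m\tau\}$. By \eqref{three} and Step 1 we also have $2\|\psi_{\tau,m}'\|_2^2\le\bar V$, and $\psi_{\tau,m}(k\tau)\ge\beta_0$ whenever $k\le m$ and $a(k\tau)>a_0$.

\emph{Step 3: passage to the limit.}
Let $\tau\to0$ and $m\tau\to\infty$ along a sequence for which $\psi_{\tau,m}'$ converges weakly in $L^2(0,\infty)$. The functions $\psi_{\tau,m}$ then converge locally uniformly to some $\psi\in\Psi$. The bound $\beta_0$ shows that $\psi$ is not identically zero. By the weak lower semicontinuity of the norm, \eqref{conepsi} holds for all $J,J'>0$.

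It remains to check that $\psi$ is positive. Taking $J'=J$ gives $\psi\ge0$ and $a(J)V_\psi(J)\le C\psi(J)^2$. If $\psi(J)=0$ for some $J>0$, then $V_\psi(J)=0$, and $\psi$ vanishes on $[0,J]$. The zero set of $\psi$ is thus a bounded interval $[0,J_*]$. For $J>J_*$, the Cauchy--Schwarz inequality gives $V_\psi(J)\ge2\psi(J)^2/(J-J_*)$, whence $2a(J)\le C(J-J_*)$. Letting $J\downarrow J_*$ forces $J_*=0$. So $\psi$ is positive on $(0,\infty)$ and $e[\psi]\ge1/C=e(D)$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{th:minimax} (iii)}

By (i) and (ii) the two suprema are equal, and by Theorem \ref{th:56} their value $e^*$ is at least $5/6$. Take a maximizing sequence of profiles with $e[\psi]\ge3/4$, scaled so that $\psi(2)=1$. Each profile satisfies $\psi^2\le aV_\psi$ by the Cauchy--Schwarz inequality. The argument for \eqref{apriori}, with $C=4/3$ and $a_0=a(2)=1/2$, therefore bounds $\|\psi'\|_2$ along the sequence. As in Step 3, a weak limit is positive and satisfies \eqref{conepsi} with $C=1/e^*$. This profile attains the second maximum, and by (i) its saturated negentropy attains the first.

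For the upper bound, take $J=2$ and $J'>2$ in \eqref{epsi}, and write $s=\psi(2)$ and $t=\psi(J')$. Since $2\int_0^2\psi'(u)^2du\ge s^2$,
\[
V_\psi(2)+V_\psi(J')\ge3s^2+t^2\ge\tfrac34(s+t)^2 .
\]
As $J'\to\infty$, $a(2)+a(J')\to3/2$. Hence $e[\psi]\le\frac43\cdot\frac23=\frac89$. \qed

\end{document}
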